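# Convergence of Sparse Variational Inference with Learned Hyperparameters: A Sharp Threshold Between $(\log N)^D$ and $N$ Inducing Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational inference approximates a Gaussian process posterior on $N$ observations using $M$ inducing variables. For the squared exponential kernel and $D$-dimensional Gaussian covariates, $M=O((\log N)^D)$ is known to suffice when the hyperparameters are fixed. In practice they are learned, and the learned values change with $N$. We study how many inducing variables are needed to reproduce the trained model. For general covariate densities and square-integrable responses, we give a formula for the limiting gap per observation between the optimized log marginal likelihood and the optimized evidence lower bound. For Gaussian covariates, a smooth regression function and a polynomial noise variance, we prove a dichotomy. If the polynomial has degree at most two, $O((\log N)^D)$ inducing points still suffice. Otherwise, even $0.99N$ inducing variables leave a gap of order $N$. Below this threshold, a regression function of smoothness $\beta$ needs $\Theta\big((N(\log N)^{\beta-1})^{D/(2\beta+D)}\big)$ inducing points. The location of the threshold comes from a finite-sample information inequality that holds for every stationary kernel.

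## 1. Introduction

Exact Gaussian process (GP) regression on $N$ observations takes $O(N^3)$ time. The variational method of Titsias (2009) reduces this to $O(NM^2)$ by summarizing the posterior with $M$ inducing variables. It also supplies an evidence lower bound (ELBO), which is maximized to learn the hyperparameters. The value of the method depends on how small $M$ can be. Burt, Rasmussen and van der Wilk (2020) answered this question for fixed hyperparameters. With the squared exponential (SE) kernel and Gaussian covariates, order $(\log N)^D$ inducing points are necessary and sufficient for a small KL-divergence to the posterior, with almost no conditions on the responses.

The model that a practitioner wants to reproduce, however, is the one whose hyperparameters maximize the marginal likelihood. Burt et al. (2020, Section 7.2.2) argue that this model should also have a very sparse approximation when $N$ is large. That does not follow from the theory for fixed hyperparameters, because the maximizer depends on $N$. They also report a data set, kin40k, on which the learned lengthscale kept shrinking and $M=N/2$ was not enough. They suggest that a discontinuous regression function could have this effect.

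We show that the answer depends on something that plays no role for fixed hyperparameters: how the noise variance grows in the tails of the covariate distribution. Let $\Gamma_N(M)$ be the largest log marginal likelihood minus the largest ELBO attainable with $M$ inducing variables. Both are optimized over the signal variance, lengthscale and noise variance, as specified in Section 2.

**Theorem 1.** *Let $x\sim\mathcal N(0,I_D)$ and $y=f(x)+\tau(x)\xi$, where $\xi$ is an independent standard normal variable and $\tau^2$ is a strictly positive polynomial. Let $f\neq0$ belong to the reproducing kernel Hilbert space (RKHS) of some SE kernel.*

*(a) If $\deg\tau^2\le2$, then for every $\delta>0$ there is a $C$ such that $\Gamma_N(C(\log N)^D)\le1/N$ with probability at least $1-\delta$, for all large $N$.*

*(b) If $\deg\tau^2>2$, then for every $\gamma<1$ there is a $c>0$ such that $\Gamma_N(\gamma N)\ge cN$ with probability tending to one.*

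*The same holds for almost every $f$ drawn from a GP with an SE kernel.*

### 1.1 Our Contributions

- We compute the limit of $\Gamma_N(M)/N$ when $M\to\infty$ and $M=o(N)$, assuming only a second moment of the responses (Theorem 9). When the limit is positive, no fraction $\gamma<1$ of $N$ inducing variables is enough. The exact trained model then fits noise, while the trained sparse model remains consistent at the training inputs.
- We prove an information inequality for Gaussian covariates that holds for every stationary kernel and every $N$ (Theorem 10). It rules out this behaviour for quadratic noise variances. Theorem 12 shows that faster growth always produces it.
- Below the threshold, we bound the number of inducing points needed with learned hyperparameters, using greedy variance selection (Theorem 16). For regression functions of finite smoothness, including step functions, we give a matching lower bound (Theorem 17).

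| Regression function | Degree of $\tau^2$ | Inducing variables needed |
|---|---|---|
| In an SE RKHS, or a prior sample | at most 2 | $O((\log N)^D)$ |
| Smoothness exactly $\beta$ | at most 2 | $\Theta\big((N(\log N)^{\beta-1})^{D/(2\beta+D)}\big)$ |
| Any with polynomial growth | more than 2 | more than $\gamma N$, for every $\gamma<1$ |

*Table 1: Results for Gaussian covariates and learned hyperparameters.*

### 1.2 Overview of this Paper

Section 2 fixes notation and reviews earlier work. Section 3 derives the limit of the gap for general covariates, and Section 4 decides when that limit is zero. Section 5 bounds the number of inducing points and proves Theorem 1. Section 6 discusses practical consequences and limitations. Proofs of the supporting lemmas are in the appendices.

## 2. Background and Notation

Positive constants $c,C$ may change from line to line. They may depend on the data distribution and on other quantities that have been fixed, but never on $N$ or the hyperparameters. We write "w.h.p." for "with probability tending to one".

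### 2.1 Gaussian Process Regression

The pairs $(x_i,y_i)$ are independent copies of $(x,y)\in\mathbb R^D\times\mathbb R$, with $\mathbb Ey^2<\infty$. The covariate has a bounded density $p$ that is bounded away from zero on some cube. Put
$$f(x)=\mathbb E[y\mid x],\qquad \varepsilon_i=y_i-f(x_i),\qquad \tau^2(x)=\operatorname{Var}(y\mid x),\qquad\bar\tau^2=\mathbb E\tau^2(x).$$
We assume that $\bar\tau^2>0$ and that $f\ne0$ in $L^2(p)$. In matrix expressions, $y$, $f$ and $\varepsilon$ are the vectors of values at the training inputs.

The model has a centred GP prior with kernel $vk_\ell$, where $k_\ell(x,x')=\exp(-|x-x'|^2/2\ell^2)$, and Gaussian noise of constant variance $\sigma^2$. The hyperparameters $\theta=(v,\ell,\sigma^2)$ range over
$$\Theta_N=[0,N]\times(0,\infty)\times[\sigma_0^2,\infty),$$
where $\sigma_0^2\in(0,\bar\tau^2]$ is a fixed noise floor, as is usual in software.

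Let $\mathcal H_\ell$ be the RKHS of $k_\ell$, and let $G_\ell$ be its Gram matrix, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We use the coordinates
$$a=v/\sigma^2,\qquad \rho=N\min(\ell,1)^D.$$
Thus $\rho$ measures the number of covariates within one lengthscale of a typical point. Define
$$S=aG_\ell(I+aG_\ell)^{-1},\qquad J=\log\det(I+aG_\ell),\qquad d=\operatorname{tr}S,\qquad B=f^\top(I-S)f.$$
The posterior mean at the training inputs is $Sy$. We have $d\le J$, and the usual ridge regression identity gives
$$B=\min_{u\in\mathcal H_\ell}\Big\{\sum_i(f(x_i)-u(x_i))^2+a^{-1}\|u\|_{\mathcal H_\ell}^2\Big\}.\tag{1}$$
We normalize the log marginal likelihood $\mathrm{LML}(\theta)$ as
$$\Lambda_N(\theta)=-\frac2N\mathrm{LML}(\theta)-\log2\pi=\log\sigma^2+\frac JN+\frac{y^\top(I-S)y}{N\sigma^2}.\tag{2}$$
A model that knew $f$ and used the best constant noise variance would have the limiting score
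$$F_0=\min_{s>0}\{\log s+\bar\tau^2/s\}=1+\log\bar\tau^2 .$$

### 2.2 Sparse Variational Inference

Let $K=vG_\ell$. A set $U$ of $M$ inducing variables, which may be any linear functionals of the process, defines a matrix $Q=K_{fu}K_{uu}^{-1}K_{uf}$ of rank at most $M$, with $0\preceq Q\preceq K$. The bound of Titsias (2009) is
$$\mathrm{ELBO}(\theta,U)=\log\mathcal N(y;0,Q+\sigma^2I)-\frac{\operatorname{tr}(K-Q)}{2\sigma^2}=\mathrm{LML}(\theta)-\mathrm{KL}(\theta,U),$$
where $\mathrm{KL}(\theta,U)$ is the divergence from the variational posterior to the exact one. We write $\Lambda_N(\theta,U)=\Lambda_N(\theta)+2\,\mathrm{KL}(\theta,U)/N$.

**Lemma 2** (Burt et al., 2020, Sections 4.1 and 6.1). *For every data set, $\theta$ and $U$,*
$$\frac12\sum_{m>M}\big(a\lambda_m-\log(1+a\lambda_m)\big)\le\mathrm{KL}(\theta,U)\le\frac{\operatorname{tr}(K-Q)}{2\sigma^2}\Big(1+\frac{\|y\|^2}{\sigma^2}\Big).$$

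Let $m_U$ be the variational mean at the training inputs. The exact posterior covariance there is $\sigma^2S\preceq\sigma^2I$, so
$$\|m_U-Sy\|^2\le2\sigma^2\,\mathrm{KL}(\theta,U).\tag{3}$$

### 2.3 Measuring the Quality of a Trained Approximation

The *training gap* is
$$\Gamma_N(M)=\sup_{\theta\in\Theta_N}\mathrm{LML}(\theta)-\sup_{\theta\in\Theta_N,\ |U|\le M}\mathrm{ELBO}(\theta,U).$$
It is the infimum over $(\theta,U)$ of the sum of two non-negative terms, $\sup\mathrm{LML}-\mathrm{LML}(\theta)$ and $\mathrm{KL}(\theta,U)$. A small gap therefore means that ELBO training gives both nearly optimal hyperparameters and a nearly exact posterior. Our lower bounds allow $U$ to depend on all the data. Our upper bounds use ordinary inducing points.

We call $\theta$ *$t$-optimal* if $\mathrm{LML}(\theta)\ge\sup\mathrm{LML}-t$.

### 2.4 Hyperparameter Selection and Related Bounds

The bounds of Burt et al. (2019, 2020) were followed by statistical guarantees for sparse posteriors with a given kernel (Nieman et al., 2022; Vakili et al., 2022). Nieman and Szabó (2025) prove adaptive contraction rates when a hyperparameter is chosen from a grid by the ELBO, with known constant noise variance. They do not ask when the trained exact model is recovered. Bauer et al. (2016) study the bias of ELBO training empirically.

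For exact inference with the SE kernel, van der Vaart and van Zanten (2009) and Hadji and Szabó (2021) analyze lengthscales that adapt to a rough regression function. Qaqish et al. (2026) give the asymptotic theory of maximum likelihood in the well-specified model on a compact parameter set. Pramanick and Karvonen (2026) treat deterministic responses.

The observation that heteroscedastic noise can push a homoscedastic Bayesian model towards overfitting is due to Grünwald and van Ommen (2017), who demonstrated it experimentally for linear models.

## 3. Convergence of the Trained Evidence Lower Bound

The argument has three parts:

1. Bound the spectrum of $G_\ell$, and the amount of noise that can be fitted, uniformly in $\theta$.
2. Compute the limit of $\Lambda_N$ when $\rho$ stays bounded, so that the lengthscale is comparable to the spacing of the covariates.
3. Show that neither a longer lengthscale nor a sparse approximation can improve on $F_0$.

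### 3.1 Bounds that are Uniform in the Hyperparameters

The next four lemmas are proved in Appendix A.

**Lemma 3.** *There is a $C=C(D)\geq 1$ such that the following holds for all $R,L\ge1$. If $n$ covariates lie in $\{|x|\le R\}$ and $r=\lceil C(R\sqrt L/\ell+L)^D\rceil$, then their Gram matrix satisfies $\sum_{m>r}\lambda_m\le ne^{-L}$. Consequently, for these covariates,*
$$d\le r+ane^{-L},\qquad J\le r\log(1+an/r)+ane^{-L}.$$

**Lemma 4.** *There are $A_0,c,C$, depending only on $D$, with the following properties.*

*(a) Suppose the covariates contain $m$ groups of $k$ points. Suppose each group has diameter at most $1/(A_0W)$, and distinct groups are at distance at least $A_0/W$. Then $\lambda_m\ge ck(\ell W)^De^{-\ell^2W^2/2}$.*

*(b) Suppose $p\ge p_0$ on a cube of side $s$. With probability at least $1-C(\log N)e^{-cNp_0s^D}$, for all $\ell>0$ and all $W\in[C/s,\,c(Np_0)^{1/D}]$, at least $c(sW)^D$ eigenvalues of $G_\ell$ exceed $cp_0N\ell^De^{-\ell^2W^2/2}$.*

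**Lemma 5.** *W.h.p., for all $\theta$,*
$$\operatorname{tr}G_\ell^2\le CN(1+\rho),\qquad J\ge\frac{cN\log(1+a/2)}{1+\rho},\qquad B\ge\frac{cN}{1+a(1+\rho)}.$$

**Lemma 6.** *Given the covariates, let $e_i=t_i\xi_i$, where $0\le t_i\le h$ and $1\le h\le N$. Let the $\xi_i$ be independent, centred and uniformly sub-Gaussian, with variance at most one. For every $\delta>0$ there is a $C$ such that w.h.p., for all $\theta\in\Theta_N$,*
$$e^\top Se\le(1+\delta)\sum_it_i^2S_{ii}+Ch^2\log N,\qquad 2|f^\top(I-S)e|\le\tfrac12B+Ch^2\log N.$$

### 3.2 Short Lengthscales

For uniform covariates on $[0,1]^D$ and fixed $(\rho,a)$, define the limits in probability
$$j_a(\rho)=\lim J/N,\qquad s_a(\rho)=\lim d/N,\qquad b_a(\rho)=\lim\mathbf 1^\top(I-S)\mathbf 1/N.$$
At $\rho=0$ we interpret $G_\ell$ as $I$. A general design looks locally like a uniform one with $\rho$ replaced by $\rho p(x)$. This suggests the function
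$$F(\rho,a,\sigma^2)=\log\sigma^2+\mathbb E\,j_a(\rho p(x))+\frac1{\sigma^2}\mathbb E\Big[\tau^2(x)\big(1-s_a(\rho p(x))\big)+f(x)^2\,b_a(\rho p(x))\Big].\tag{4}$$

**Proposition 7.** *The three limits exist, locally uniformly in $(\rho,a)\in[0,\infty)^2$, and are continuous. They satisfy $j_a\le\log(1+a)$, $s_a\le a/(1+a)$ and $0<b_a\le1$. Moreover, $\Lambda_N\to F$ in probability, term by term and uniformly on compact subsets of $[0,\infty)^2\times[\sigma_0^2,\infty)$.*

The proof (Appendix B) uses the method of moments for Euclidean random matrices, as in Bordenave (2008).

### 3.3 Long Lengthscales

Call $\theta\in\Theta_N$ *admissible* if $\Lambda_N(\theta)\le F_0+1$. By (2), there is a constant $C_0$ such that every admissible $\theta$ has $\sigma^2\le C_0$ and $J\le C_0N$.

**Lemma 8.** *For every $\delta>0$ and every sufficiently large $\rho_1$, w.h.p. each admissible $\theta$ with $\rho\ge\rho_1$ satisfies $\varepsilon^\top S\varepsilon\le\delta N$ and*
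$$\Lambda_N(\theta)\ge\log\sigma^2+\frac{\bar\tau^2}{\sigma^2}+\frac{B}{N\sigma^2}-\delta\ \ge\ F_0-\delta.\tag{5}$$

The proof is in Appendix B.

### 3.4 The Limit of the Training Gap

Let $\Delta=\max\{0,F_0-\inf F\}$. We say that the data distribution is in the *dense phase* if $\Delta>0$, and in the *sparse phase* if $F>F_0$ everywhere.

**Theorem 9.**

*(a) If $M\to\infty$ and $M=o(N)$, then $\Gamma_N(M)/N\to\Delta/2$ in probability. If $(\theta,U)$ comes within $o(N)$ of the largest ELBO with $|U|\le M$, then $\|m_U-f\|^2/N\to0$ in probability.*

*(b) In the dense phase, w.h.p. every $(\Delta N/8)$-optimal $\theta$ has $c\le N\ell^D\le C$ and $\|Sy-f\|^2/N\ge c$. For each $\gamma<1$ there is a $c_\gamma>0$ such that $\Gamma_N(\gamma N)\ge c_\gamma N$ w.h.p.*

*(c) In the sparse phase, the following limits hold in probability, uniformly over $o(N)$-optimal $\theta$:*
$$\rho\to\infty,\qquad a\rho\to\infty,\qquad\sigma^2\to\bar\tau^2,\qquad\|Sy-f\|^2/N\to0.$$

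*Proof.* We first show that a sparse model attains $F_0$. Take $\theta=(1,1,\bar\tau^2)$ and $\delta>0$. Translates of $k_1$ span a dense subspace of $L^2(p)$. Hence there is a finite set $Z$ and a $u\in\operatorname{span}\{k_1(\cdot,z):z\in Z\}$ with $\|f-u\|_{L^2(p)}^2\le\delta$. Enlarge $Z$ until the prior variance at $x$, conditional on the values at $Z$, has mean at most $\delta$. With these inducing points,
$$y^\top(Q+\sigma^2I)^{-1}y\le\|y-u\|^2/\sigma^2+\|u\|_{\mathcal H_1}^2,\qquad\log\det(I+Q/\sigma^2)=O(\log N).$$
So $\Lambda_N(\theta,Z)\le F_0+2\delta/\bar\tau^2+o_P(1)$. Therefore, whenever $M\to\infty$,
$$\inf_\theta\Lambda_N(\theta)\le\inf_{\theta,\ |U|\le M}\Lambda_N(\theta,U)\le F_0+o_P(1).\tag{6}$$

Now fix $\delta$ and take $\rho_1$ from Lemma 8. By Lemma 5, $a$ is bounded on the admissible $\theta$ with $\rho\le\rho_1$. Their coordinates $(\rho,a,\sigma^2)$ thus lie in a compact set $\mathcal K$, on which $\Lambda_N=F+o_P(1)$. All other admissible $\theta$ obey (5). Any fixed triple with $\rho>0$ corresponds to a point of $\Theta_N$ for large $N$. Together with (6), this gives
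$$\inf_\theta\Lambda_N(\theta)\to F_0-\Delta.\tag{7}$$
We will also use
$$\|Sy-f\|^2\le2\varepsilon^\top S\varepsilon+2B.\tag{8}$$

*(a)* On $\mathcal K$, Lemma 5 gives $\operatorname{tr}Q\le v(M\operatorname{tr}G_\ell^2)^{1/2}=o(N)$. Dropping $\log\det(I+Q/\sigma^2)\geq 0$ and using $Q\preceq K$, we get
$$\Lambda_N(\theta,U)\ge\log\sigma^2+a+\frac{y^\top(I-S)y}{N\sigma^2}-o(1).$$
By Proposition 7 and $a\ge\log(1+a)$, the right side is at least
$$\log\big(\sigma^2(1+a)\big)+\frac{\bar\tau^2}{\sigma^2(1+a)}+\frac{\mathbb E[f^2b_a(\rho p)]}{\sigma^2}-o_P(1)\ \ge\ F_0+c-o_P(1).$$
Outside $\mathcal K$ we have $\Lambda_N(\theta,U)\ge F_0-\delta$. So the middle term of (6) tends to $F_0$, and (7) gives the limit of the gap.

A nearly optimal pair lies outside $\mathcal K$, so (5) gives $2\,\mathrm{KL}+B/\sigma^2\le(\delta+o_P(1))N$. Apply (3) and (8), and let $\delta\to0$.

*(b)* Take $\delta<\Delta/2$. By (7), w.h.p. every $(\Delta N/8)$-optimal $\theta$ has $\Lambda_N(\theta)\le F_0-\Delta/2$. It therefore lies in $\mathcal K$ and has $F\le F_0-\Delta/4$. When $\rho=0$ or $a=0$,
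$$F=\log\big(\sigma^2(1+a)\big)+\frac{\mathbb Ey^2}{\sigma^2(1+a)}\ge F_0.$$
By continuity, $\rho$ and $a$ are bounded away from zero.

Since $(I-S)^2\preceq I-S$, equation (2) gives $\Lambda_N\ge1+\log(\|y-Sy\|^2/N)$. Hence $\|y-Sy\|^2\le N\bar\tau^2e^{-\Delta/2}$. As $\|y-f\|^2/N\to\bar\tau^2$, the triangle inequality gives $\|Sy-f\|^2\ge cN$.

Now fix $\gamma<1$ and put $h=(\eta/N)^{1/D}$. The number of covariates with a neighbour within distance $h$ is at most $e^{1/2}(\mathbf 1^\top G_h\mathbf 1-N)$. By (14) in Appendix A, this is at most $C\eta N$ w.h.p. For small $\eta$, at least $(1+\gamma)N/2$ covariates are therefore $h$-separated. Lemma 4(a), with $k=1$ and $W=A_0/h$, shows that this many eigenvalues exceed a positive constant. By Lemma 2, $\mathrm{KL}(\theta,U)\ge c_\gamma N$ whenever $|U|\le\gamma N$. Every other $\theta$ already loses $\Delta N/8$ in log marginal likelihood.

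*(c)* On $\mathcal K$ we have $F\ge F_0+c$. So w.h.p. an $o(N)$-optimal $\theta$ has $\rho\ge\rho_1$, and (5) applies with $\Lambda_N(\theta)\le F_0+o_P(1)$. Since $\delta$ can be arbitrarily small and $\rho_1$ arbitrarily large, $\rho\to\infty$, $\sigma^2\to\bar\tau^2$ and $B/N\to0$. Lemma 5 then gives $a\rho\to\infty$, and (8) gives the last limit. ∎

## 4. The Threshold for Specific Covariate Distributions

A stationary kernel can imitate input-dependent noise. Where covariates are more than a lengthscale apart, the latent function acts as extra noise of variance $v$. Where they are crowded, it does not. The dense phase occurs when the reward for this imitation exceeds its cost in $J$. For Gaussian covariates, the two can be compared directly.

### 4.1 Gaussian Covariates and Quadratic Noise Variance

In the next theorem, $J$ and $S$ are formed from $K/\sigma^2$ for an arbitrary stationary kernel. Write $J(\cdot)$ for the log determinant on a subset of the covariates, and put
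$$g_n=J(x_1,\dots,x_n)-J(x_2,\dots,x_n).$$
Then $g_N=-\log(1-S_{11})$ is twice the information supplied by the first observation, given the others.

**Theorem 10.** *Let the covariates be standard Gaussian. For every continuous stationary kernel, every $N$, and every non-negative polynomial $q$ of degree at most two,*
$$\mathbb E[q(x_1)\,g_N]\le\mathbb E[q(x)]\cdot\frac{\mathbb EJ}N.$$

*Proof.* Let $J_n=J(x_1,\dots,x_n)$. For $n\ge2$ put
$$h_n=J(x_1,x_3,\dots,x_n)+J(x_2,x_3,\dots,x_n)-J_n-J(x_3,\dots,x_n).$$
This is symmetric in $x_1$ and $x_2$. It is non-negative, because observing $x_2$ cannot increase the posterior variance at $x_1$. In particular $\mathbb Eg_n=\mathbb EJ_n-\mathbb EJ_{n-1}$ is non-increasing, so $N\,\mathbb Eg_N\le\mathbb EJ$.

Fix a unit vector $u$ and let $z_i=u\cdot x_i$. By stationarity, $J_n$ depends only on differences of covariates. For Gaussian covariates these differences are independent of $z_1+\dots+z_n$. Multiply $J_n$ by this sum, and by its square minus $n$, and take expectations. By symmetry,
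$$\mathbb E[J_nz_1]=0,\qquad\mathbb E[J_n(z_1^2-1)]+(n-1)\mathbb E[J_nz_1z_2]=0.$$
A function that does not involve $x_1$ is orthogonal to $z_1$ and to $z_1^2-1$. A function that omits $x_1$ or $x_2$ is orthogonal to $z_1z_2$. Therefore $\mathbb E[g_nz_1]=0$, and
$$\mathbb E[g_n(z_1^2-1)]=(n-1)\mathbb E[h_nz_1z_2]\le(n-1)\mathbb E[h_nz_1^2].$$
The inequality uses $h_n\ge0$, symmetry and $2z_1z_2\le z_1^2+z_2^2$.

Let $w_n=\mathbb E[g_nz_1^2]$. Then $\mathbb E[h_nz_1^2]=w_{n-1}-w_n$, so the last display says
$$nw_n-(n-1)w_{n-1}\le\mathbb Eg_n.$$
Also $w_1=\mathbb Eg_1$, because $g_1$ is constant. Summing over $n$ gives $Nw_N\le\mathbb EJ$.

Finally, $q$ is the sum of a non-negative constant, a linear form, and non-negative multiples of squares $(u\cdot x)^2$. We have proved the inequality for each of these. ∎

**Corollary 11.** *Let the covariates be standard Gaussian, and let $\tau^2$ be a polynomial of degree at most two. For every continuous stationary kernel, every $\sigma^2$ and every $N$,*
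$$\mathbb E\Lambda_N\ge F_0+\frac{\mathbb EB}{N\sigma^2}.$$
*In particular, the data distribution is in the sparse phase.*

*Proof.* We have $\mathbb E[y^\top(I-S)y]=\mathbb EB+N\,\mathbb E[\tau^2(x_1)e^{-g_N}]$. Jensen's inequality with weight $\tau^2/\bar\tau^2$, followed by Theorem 10, gives
$$\mathbb E[\tau^2(x_1)e^{-g_N}]\ge\bar\tau^2e^{-\mathbb EJ/N}.$$
With $s=\sigma^2e^{\mathbb EJ/N}$, we obtain $\mathbb E\Lambda_N\ge\log s+\bar\tau^2/s+\mathbb EB/(N\sigma^2)$, which proves the inequality.

For fixed $(\rho,a,\sigma^2)$, the terms of (2) and $B/N$ are uniformly integrable. Apply Proposition 7 to the responses $y$ and to the noiseless responses $f$. This yields $F\ge F_0+\mathbb E[f^2b_a(\rho p)]/\sigma^2>F_0$. ∎

### 4.2 Gaussian Covariates and Faster Growth

**Theorem 12.** *Let the covariates be standard Gaussian, and let $f$ have at most polynomial growth. If*
$$\limsup_{R\to\infty}R^{-D-2}\int_{|x|\le R}\tau^2(x)\,dx=\infty,$$
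*then the data distribution is in the dense phase.*

*Proof.* We claim that for all $a\ge1$,
$$\rho j_a(\rho)\le C\big(\log(e+a\rho)\big)^{D/2+1},\qquad\rho b_a(\rho)\le C/a,\qquad\rho s_a(\rho)\ge c(\log\rho)^{D/2},\tag{9}$$
where the third bound is for $\rho$ larger than a constant. All three concern uniform covariates on the unit cube.

The first follows from Lemma 3 with $L=\log(e+a\rho)$. For the second, use (1) with
$$u=(2\pi\ell^2)^{-D/2}\int_{[-1,2]^D}k_\ell(\cdot,z)\,dz.$$
This function tends to one uniformly on the unit cube, and $\|u\|_{\mathcal H_\ell}^2\le C\ell^{-D}$. For the third, apply Lemma 4(b) with $W=\sqrt{\log\rho}/\ell$. It gives $cN(\log\rho)^{D/2}/\rho$ eigenvalues above $c\sqrt\rho\ge1$, and each contributes at least $1/2$ to $d$.

Now take $a=\rho=e^{R^2}$ and $\sigma^2=\bar\tau^2$. Then
$$F-F_0=\mathbb Ej_a(\rho p)+\bar\tau^{-2}\,\mathbb E[f^2b_a(\rho p)]-\bar\tau^{-2}\,\mathbb E[\tau^2s_a(\rho p)].$$
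By (9), the region $|x|\le2R$ contributes at most $CR^{2D+2}/\rho$ to the first two terms. Its complement contributes at most a polynomial in $R$ times $e^{-2R^2}$, since $j_a\le\log(1+a)$ and $b_a\le1$. On $|x|\le R$ we have $\log(\rho p(x))\ge R^2/4$ for large $R$. Hence
$$\rho\,(F-F_0)\le CR^{2D+2}-cR^D\int_{|x|\le R}\tau^2(x)\,dx,$$
which is negative for some $R$. ∎

**Remark.** The condition holds for every non-negative polynomial of degree above two. It also holds for the log-linear model $\tau^2(x)=e^{b\cdot x}$, for any $b\ne0$. Unbounded noise is not essential. At fixed $(\rho,a,\sigma^2)$, the difference $F-F_0$ is continuous in $\tau^2\in L^1(p)$. So if $\sigma_0^2<\bar\tau^2$, the variance $\min(\tau^2,h)$ is also in the dense phase for large $h$.

### 4.3 Other Covariate Distributions

**Proposition 13.** *The data distribution is in the sparse phase whenever*
$$\mathbb E\big[\tau^2(x)\,\mathbf 1\{p(x)\le t\}\big]\le\bar\tau^2\int\min(p(x),t)\,dx\qquad\text{for all }t>0.\tag{10}$$

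*Proof.* Let $\psi=-\log(1-s_a)$. Adding covariates decreases $S_{11}$, so $\psi$ is non-increasing. For uniform covariates, the chain rule and Jensen's inequality give
$$\mathbb EJ=\sum_{n\le N}\mathbb Eg_n\ge\sum_{n\le N}-\log\mathbb Ee^{-g_n}.$$
Dividing by $N$ and passing to the limit gives $j_a(\rho)\ge\mathbb E\psi(V\rho)$, where $V$ is uniform on $[0,1]$.

Take $V$ independent of $x$. The integral in (10) equals $\mathbb P(Vp(x)\le t)$. So (10) says that $p(x)$, under the law weighted by $\tau^2/\bar\tau^2$, stochastically dominates $Vp(x)$. Hence
$$\mathbb E[\tau^2\psi(\rho p)]\le\bar\tau^2\,\mathbb E\psi(\rho Vp)\le\bar\tau^2\,\mathbb Ej_a(\rho p).$$
Applying Jensen's inequality in (4), as in Corollary 11, gives $F>F_0$. ∎

Condition (10) holds for constant noise variance with any density $p$, and for uniform $p$ with any noise variance.

## 5. Bounds on the Number of Inducing Points Needed

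In the sparse phase, Theorem 9 gives a gap of $o(N)$. We now ask when the gap tends to zero.

Throughout this section, the covariates are standard Gaussian and $y=f(x)+\tau(x)\xi$. The variable $\xi$ is independent of $x$ and sub-Gaussian, with mean zero and variance one. The function $\tau^2$ is a strictly positive polynomial of degree at most two. Put
$$\tau_0^2=\min\tau^2>0,\qquad q=\tau^2-\tau_0^2,\qquad\bar q=\mathbb Eq(x),\qquad T=\sum_iq(x_i)S_{ii}.$$

### 5.1 An Upper Bound

The following two lemmas are proved in Appendix C. The second is a version of Theorem 10 that holds uniformly in the hyperparameters.

**Lemma 14.** *There are $c,C,\kappa_0$ such that the following statements hold simultaneously for all $a\le N^2$ and $\ell>0$.*

*(a) With probability at least $1-1/N$, we have $d\le C(\log N)^DN/\rho$ and $J\le C(\log N)^{D+1}N/\rho$.*

*(b) W.h.p. the following holds. Suppose that $\ell\le1$, that $\min(\rho,a\rho)\ge\kappa_0$, and that either $J\le C_0N$ or $\rho\ge(\log N)^{2D}$. Put*
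$$L=\log(a\rho),\qquad L'=\log\min(\rho,a\rho),\qquad n=(LL')^{D/2}\ell^{-D}.$$
*Then $aG_\ell$ has at least $cn$ eigenvalues above $e^{L/4}$. Moreover, $J\ge cLn$ and $d\le J/2+C(\log N)^D$.*

**Lemma 15.** *Fix $\delta_1,\delta,\eta>0$. There is a $C$ such that:*

*(a) W.h.p., $T\le(\bar q+\delta_1)J+C\sqrt N$ for all $\theta\in\Theta_N$ with $\min(\rho,a\rho)\ge1$.*

*(b) With probability at least $1-\delta-o(1)$, $T\le(\bar q+\delta_1)J+C(\log N)^{D+1}$ for all $\theta\in\Theta_N$ with $\min(\rho,a\rho)\ge N^\eta$.*

*Greedy variance selection* repeatedly adds the training input whose prior variance, given the points already selected, is largest. It is the method recommended by Burt et al. (2020).

**Theorem 16.** *Let $\ell_N\le1$ satisfy $\ell_N^{-D}\le N^{1-\eta}$ for some $\eta>0$, and put $M_N=(\log N/\ell_N)^D$. Suppose there are $u_N\in\mathcal H_{\ell_N}$ with*
$$N\|f-u_N\|_{L^2(p)}^2+N^{-1}\|u_N\|_{\mathcal H_{\ell_N}}^2=O(M_N\log N).\tag{11}$$
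*For every $\delta>0$ there are $c,C$ such that, with probability at least $1-\delta$ for large $N$, every $(M_N\log N)$-optimal $\theta$ satisfies*
$$J+B\le CM_N\log N,\qquad\min(\rho,a\rho)\ge N^c,\qquad\ell\ge c\,\ell_N.$$
*At each such $\theta$, greedy variance selection of $CM_N$ points gives $\mathrm{KL}\le1/N$. In particular, $\Gamma_N(CM_N)\le1/N$.*

*Proof.* W.h.p., $|x_i|^2$ and $\tau^2(x_i)$ are at most $C\log N$ for all $i$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_i(f-u_N)^2(x_i)\le CM_N\log N.\tag{12}$$
Let $\theta$ be $(M_N\log N)$-optimal, and fix a small $\delta_1>0$. By Corollary 11 and Theorem 9(c), w.h.p. $\theta$ is admissible, $\sigma^2\ge\bar\tau^2-\delta_1$ and $\min(\rho,a\rho)\ge\kappa_0$.

*Comparison with a reference model.* Consider $\theta'=(N,\ell_N,\sigma^2)$. At $\theta'$, both $J$ and $B$ are $O(M_N\log N)$, by Lemma 14(a), (1), (11) and (12). Expand
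$$y^\top(I-S)y=\|\varepsilon\|^2-\varepsilon^\top S\varepsilon+2f^\top(I-S)\varepsilon+B$$
at $\theta$ and at $\theta'$, and apply Lemma 6 with $h^2=C\log N$. The inequality $\mathrm{LML}(\theta)\ge\mathrm{LML}(\theta')-M_N\log N$ then gives
$$\sigma^2J+\tfrac12B\le(1+\delta_1)(\tau_0^2d+T)+CM_N\log N.$$
By Lemma 14, $d\le J/2+C(\log N)^D$; part (a) covers $\ell>1$. Since $\bar\tau^2=\tau_0^2+\bar q$, we can choose $\delta_1$ so that
$$\bar\tau^2-\delta_1-(1+\delta_1)(\tau_0^2/2+\bar q+\delta_1)\ge\tau_0^2/4.$$
Consequently, for any $E\ge0$,
$$T\le(\bar q+\delta_1)J+E\quad\text{implies}\quad J+B\le C(M_N\log N+E).\tag{13}$$

*Locating the hyperparameters.* Lemma 15(a) and (13) give $J+B\le N^{1-2\eta'}$ for large $N$, where $\eta'>0$ depends only on $\eta$. Lemma 5 then gives $a\rho\ge N^{\eta'}$. If $\ell\le1$, Lemma 14(b) gives $J\ge c\ell^{-D}$, so $\rho\ge N^{\eta'}$. If $\ell>1$, then $\rho=N$.

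We may now use Lemma 15(b), with failure probability $\delta/3$, in (13). This gives $J+B\le CM_N\log N$. If $\ell\le1$, Lemma 14(b) also gives $J\ge c(\log N)^{D+1}\ell^{-D}$. Hence $\ell\ge c\,\ell_N$.

*Selecting the inducing points.* We use a determinant argument in the style of DeVore et al. (2013). Lemma 3 with $L=12\log N$ gives $\lambda_{r+1}\le N^{-11}$ for some $r\le CM_N$. Run $2r$ greedy steps with the kernel $k_\ell$. The successive maximal variances are non-increasing. Their product is a principal minor of $G_\ell$, so it is at most
$$\lambda_1\cdots\lambda_{2r}\le N^rN^{-11r}.$$
All remaining variances are therefore at most $N^{-5}$, and $\operatorname{tr}(K-Q)\le vN^{-4}\le N^{-3}$. Further points only reduce this trace. Since $\|y\|^2\le CN$ w.h.p., Lemma 2 gives $\mathrm{KL}\le1/N$. ∎

*Proof of Theorem 1.* If $f\in\mathcal H_{\ell_*}$, take $\ell_N=\min(\ell_*,1)$ and $u_N=f$. This is allowed because $\mathcal H_\ell$ grows as $\ell$ decreases.

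If $f$ is drawn from a GP with lengthscale $\ell_*$, take the same $\ell_N$. Let $u_N$ be the Karhunen–Loève expansion of $f$ in $L^2(p)$, truncated after $C(\log N)^D$ terms. The eigenvalue bounds of Burt et al. (2020, Section 5.1) give $\mathbb E\|f-u_N\|_{L^2(p)}^2\le N^{-3}$ for large $C$. By the Borel–Cantelli lemma and the strong law of large numbers, (11) holds almost surely.

In both cases Theorem 16 gives (a). In both cases $f$ also has at most polynomial growth, almost surely for a sample path. Theorems 12 and 9(b) give (b). ∎

### 5.2 A Matching Lower Bound for Finite Smoothness

Say that a compactly supported $f\in L^2(\mathbb R^D)$ has *smoothness exactly $\beta>0$* if
$$\int_{|\omega|>W}|\hat f(\omega)|^2d\omega=\Theta(W^{-2\beta})\qquad\text{as }W\to\infty.$$
The indicator function of a cube has $\beta=1/2$.

**Theorem 17.** *Let $f$ have smoothness exactly $\beta$, and put*
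$$M_N=\big(N(\log N)^{\beta-1}\big)^{D/(2\beta+D)},\qquad\ell_N=M_N^{-1/D}\log N.$$
*For every $\delta>0$ there are $c,C$ such that, with probability at least $1-\delta$ for large $N$, every $(M_N\log N)$-optimal $\theta$ has $c\,\ell_N\le\ell\le C\ell_N$, and*
$$\Gamma_N(CM_N)\le1/N,\qquad\Gamma_N(cM_N)\ge M_N\log N.$$

*Proof.* Let $W_N=\sqrt{\log N}/\ell_N$, so that $NW_N^{-2\beta}=M_N\log N$. Let $u_N$ be the part of $f$ at frequencies up to $W_N$. Then
$$\|f-u_N\|_{L^2}^2\le CW_N^{-2\beta},\qquad\|u_N\|_{\mathcal H_{\ell_N}}^2\le C\ell_N^{-D}e^{\ell_N^2W_N^2/2}=C\ell_N^{-D}\sqrt N.$$
So Theorem 16 applies. It gives the upper bound on the gap and the lower bound on $\ell$.

Suppose that such a $\theta$ has $\ell\ge A\ell_N$ for a large constant $A$. The constants $c,C$ below do not depend on $A$. Let $u$ attain the minimum in (1), so that $\|u\|_{\mathcal H_\ell}^2\le aB\le CN^2$. Write
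$$u(x)=\int e^{i\omega\cdot x}w(\omega)\,\pi_\ell(d\omega),\qquad\pi_\ell=\mathcal N(0,\ell^{-2}I),\qquad\|w\|_{L^2(\pi_\ell)}=\|u\|_{\mathcal H_\ell}.$$
Let $u_0$ be the part of $u$ at frequencies up to $W=C_1W_N/A$. Since $\ell W\ge C_1\sqrt{\log N}$, the Cauchy–Schwarz inequality gives $\sup|u-u_0|\le1/N$ for a suitable $C_1=C_1(D)$. We take $A\geq C_1$.

Let $0\le\chi\le1$ be smooth, supported in a cube, and equal to one on the support of $f$. Put $\varphi=\chi\,(u_N-u_0)$. By (12) and the bound on $B$,
$$\frac1N\sum_i\varphi(x_i)^2\le CW_N^{-2\beta}.$$
The Fourier transforms of $u_0$ and $u_N$ have $L^1$ norm $O(N)$. Also, $\hat\chi$ decays faster than any power, and $W$ exceeds a positive power of $N$. Hence the part of $\chi u_0$ above frequency $2W$, and the part of $\varphi$ above frequency $2W_N$, have Sobolev $H^D$ norm at most $1/N$ for large $N$.

Divide the cube into cells of side $h\asymp(\log^2N/N)^{1/D}$. W.h.p. each cell contains at least $cNh^D$ covariates. Bounding the oscillation on each cell by the Sobolev–Poincaré inequality gives
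$$\|\varphi\|_{L^2}^2\le\frac CN\sum_i\varphi(x_i)^2+C\sum_{1\le|\alpha|\le D}h^{2|\alpha|}\|\partial^\alpha\varphi\|_{L^2}^2.$$
Here $\|\partial^\alpha\varphi\|_{L^2}\le(2W_N)^{|\alpha|}\|\varphi\|_{L^2}+1/N$, and $hW_N\to0$. Thus $\|\varphi\|_{L^2}\le CW_N^{-\beta}$, and so $\|f-\chi u_0\|_{L^2}\le CW_N^{-\beta}$.

On the other hand, the frequencies above $2W$ give
$$\|f-\chi u_0\|_{L^2}\ge cA^\beta W_N^{-\beta}-1/N.$$
This is a contradiction for large $A$, so $\ell\le C\ell_N$.

Lemma 14(b) now gives at least $c'M_N$ eigenvalues of $aG_\ell$ above $N^{c'}$, for some $c'>0$. By Lemma 2, $\mathrm{KL}(\theta,U)\ge M_N\log N$ whenever $|U|\le c'M_N/2$. Every other $\theta$ loses at least $M_N\log N$ in log marginal likelihood. ∎

## 6. Practical Considerations

**Selecting inducing points during training.** Suppose the ELBO is evaluated at each $\theta$ with $CM_N$ points chosen greedily for that $\theta$. Under Theorem 16, a global maximizer of this objective is $(1/N)$-optimal for the exact marginal likelihood and has $\mathrm{KL}\le1/N$. This supports the reinitialization procedure of Burt et al. (2020). We do not prove that a local optimizer finds the maximizer.

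**When the ELBO does not level off.** Our results give two causes. A step function raises the requirement to order $(N/\sqrt{\log N})^{D/(D+1)}$, which confirms the mechanism suggested by Burt et al. Heteroscedastic noise can raise it to essentially $N$, however smooth $f$ is. We make no claim about which applies to kin40k. In the second case, closing the gap is harmful: by Theorem 9, the trained sparse mean converges to $f$ at the training inputs and the trained exact mean does not.

**Limitations.** The results are asymptotic, and $\Delta$ can be very small. For $\tau^2=1+\epsilon|x|^4$, the construction in Theorem 12 needs $\log\rho$ of order $1/\epsilon$. Apart from Theorem 10 and the inequality in Corollary 11, we treat only the isotropic SE kernel. If the minimum of $F$ is attained and equals $F_0$, only part (a) of Theorem 9 applies.

## 7. Conclusions

For smooth regression functions, Gaussian covariates and polynomial noise variance, the $(\log N)^D$ guarantee for sparse variational inference survives hyperparameter learning exactly when the variance is at most quadratic. Beyond that threshold, the trained model has no accurate sparse approximation. For general covariates, the function $F$ determines the limiting gap. Since Theorem 10 holds for all stationary kernels, it offers a starting point for Matérn kernels and for kernels with one lengthscale per dimension.

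## Appendix A. Proofs of the Uniform Bounds

**Proof of Lemma 3.** The matrix $G_\ell$ is the Gram matrix of the functions $e_x(\omega)=e^{i\omega\cdot x}$ in $L^2(\pi_\ell)$, where $\pi_\ell=\mathcal N(0,\ell^{-2}I)$. Choose $W=C\sqrt L/\ell$ with $\pi_\ell(|\omega|>W)\le e^{-L}/2$, and let $k=\lceil e^2WR+L\rceil$.

Approximate $e_x$ by zero on $|\omega|>W$, and by its Taylor polynomial of degree $k-1$ on $|\omega|\le W$. The Taylor error is at most $(WR)^k/k!\le e^{-k}\le e^{-L}$. So each $e_{x_i}$ is within squared distance $e^{-L}$ of a fixed space of dimension at most $k^D\le r$. This bounds the tail sum of eigenvalues. The bounds on $d$ and $J$ follow from $\operatorname{tr}G_\ell=n$ and concavity of the logarithm. ∎

**Proof of Lemma 4.** (a) We use a band-limited minorant, following Narcowich and Ward (1991). Let $\phi$ be the Fourier transform of a non-zero, even, smooth function with values in $[0,1]$ and support in the unit ball. The density of $\pi_\ell$ is at least $c\ell^De^{-\ell^2W^2/2}$ on $|\omega|\le W$. Therefore
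$$G_\ell\succeq c(\ell W)^De^{-\ell^2W^2/2}\,\Phi,\qquad\Phi_{ij}=\phi(W(x_i-x_j)).$$
For large $A_0$, the entries of $\Phi$ within a group are at least $3\phi(0)/4$. By rapid decay of $\phi$, the largest absolute entries between one group and each of the others sum to at most $\phi(0)/4$.

Consider vectors $\alpha$ that are constant on each group and zero elsewhere. Diagonal dominance gives $\alpha^\top\Phi\alpha\ge k\phi(0)\|\alpha\|^2/2$. These vectors form an $m$-dimensional space, so the min–max principle proves (a).

(b) It suffices to treat $O(\log N)$ dyadic values of $W$. The cube contains $m\ge c(sW)^D$ balls with the diameters and separations required in (a). Each has probability at least $\pi=cp_0W^{-D}$, and the upper limit on $W$ ensures $N\pi\ge32$.

If half of the balls contain fewer than $N\pi/2$ covariates each, then some set of $\lceil m/2\rceil$ balls receives less than half of its expected count. By Chernoff's bound, this has probability at most $2^me^{-N\pi m/16}\le e^{-N\pi m/32}$. Otherwise, apply (a) with $k=\lceil N\pi/2\rceil$. ∎

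**Proof of Lemma 5.** Let $X_\ell=\mathbf 1^\top G_\ell\mathbf 1-N$. Since $p$ is bounded,
$$\mathbb EX_\ell\le CN^2\ell^D,\qquad\operatorname{Var}X_\ell\le C(N^2\ell^D+N^3\ell^{2D}).\tag{14}$$
Apply Chebyshev's inequality at the $O(\log N)$ values $\ell=2^kN^{-1/D}\le2$, $k\geq0$. Each has failure probability $O(1/N)$. By monotonicity in $\ell$, and the trivial bound $N^2$ for $\ell\geq1$, w.h.p.
$$\operatorname{tr}G_\ell^2\le\mathbf 1^\top G_\ell\mathbf 1\le CN(1+\rho)\qquad\text{for all }\ell.$$
Eigenvalues of at least $1/2$ carry at least half of the trace $N$. By Cauchy–Schwarz there are at least $N^2/(4\operatorname{tr}G_\ell^2)$ of them, which gives the bound on $J$.

Finally, let $u_i=\operatorname{sign}f(x_i)$. Then
$$B\ge\frac{(u^\top f)^2}{u^\top(I+aG_\ell)u}\ge\frac{(\sum_i|f(x_i)|)^2}{N+a\mathbf 1^\top G_\ell\mathbf 1},$$
and $\mathbb E|f(x)|>0$. ∎

**Proof of Lemma 6.** Condition on the covariates and fix $\theta$. The matrix $A=(t_iS_{ij}t_j)$ is positive semi-definite, with $\|A\|_{\rm op}\le h^2$ and $\|A\|_F^2\le h^2\operatorname{tr}A$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), with probability at least $1-2e^{-u}$,
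$$e^\top Se\le\operatorname{tr}A+C\big(\sqrt u\,\|A\|_F+u\|A\|_{\rm op}\big)\le(1+\delta)\operatorname{tr}A+Ch^2u.$$
Also $\|(I-S)f\|^2\le B$. So with the same probability, $2|f^\top(I-S)e|\le Ch\sqrt{uB}\le B/2+Ch^2u$.

It remains to take a union bound. We have $\|S-S'\|_{\rm op}\le\|aG_\ell-a'G_{\ell'}\|_{\rm op}$. The entries of $G_\ell$ increase with $\ell$, so
$$\|G_\ell-G_{\ell'}\|_{\rm op}\le|\mathbf 1^\top G_\ell\mathbf 1-\mathbf 1^\top G_{\ell'}\mathbf 1|,$$
and $\mathbf 1^\top G_\ell\mathbf 1\in[N,N^2]$. The matrices $S$ therefore have an $N^{-10}$-net of polynomial size. Take $u=C\log N$. The discretization error is negligible, since $\|e\|,\|f\|\le N^2$ w.h.p. ∎

## Appendix B. Proofs for Short and Long Lengthscales

**Proof of Proposition 7.** First suppose that $y$ is bounded. Consider the empirical spectral measure of $G_\ell$, and the measure that puts mass $(u_m^\top y)^2/N$ at $\lambda_m$, where the $u_m$ are orthonormal eigenvectors. Their $k$th moments are $\operatorname{tr}G_\ell^k/N$ and $y^\top G_\ell^ky/N$.

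Expand $y^\top G_\ell^ky$ over index sequences $(i_0,\dots,i_k)$. Group the terms by the partition $\pi$ of $\{0,\dots,k\}$ that records which indices coincide. The blocks of $\pi$ are the vertices of a connected graph, with an edge for each step. Let $I_\pi$ be the integral of the product of $k_1$ over these edges, with one vertex fixed at the origin. Keeping only a spanning tree shows that $I_\pi\le C^k$.

Rescale the differences of covariates by $\ell=(\rho/N)^{1/D}$, and use continuity of translation in $L^1$. The expected contribution of $\pi$, divided by $N$, tends to
$$I_\pi\,\mathbb E\big[w(x)(\rho p(x))^{|\pi|-1}\big].$$
Here $w=f^2+\tau^2$ if $0$ and $k$ lie in the same block, and $w=f^2$ otherwise.

Let $P_k'(\rho)=\sum_\pi I_\pi\rho^{|\pi|-1}$, and let $P_k(\rho)$ be the same sum over partitions that join $0$ and $k$. Then
$$\frac{\operatorname{tr}G_\ell^k}N\to\mathbb EP_k(\rho p),\qquad\frac{y^\top G_\ell^ky}N\to\mathbb E\big[\tau^2P_k(\rho p)+f^2P_k'(\rho p)\big].\tag{15}$$
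The convergence is in probability, because the variances are $O(1/N)$. Indeed, two sequences with disjoint indices give independent terms. Pairs that share an index form a connected graph, and contribute $O(N)$ in total before division by $N^2$.

The convergence is uniform for $\rho$ in a compact interval, including $\rho=0$. This is because $\mathbf 1^\top G_\ell^k\mathbf 1/N$ is monotone in $\rho$ with a continuous limit, and its increments control those of both moments.

On bounded sets, $P_k\le P_k'\le(C(k+1))^{k+1}$, so Carleman's condition holds. The case of uniform covariates with $y=1$ shows that $P_k(\rho)$ and $P_k'(\rho)$ are the moments of unique probability measures $\nu_\rho$ and $\nu_\rho'$ on $[0,\infty)$. These are weakly continuous in $\rho$, and
$$j_a(\rho)=\int\log(1+at)\,d\nu_\rho,\qquad s_a(\rho)=\int\frac{at}{1+at}\,d\nu_\rho,\qquad b_a(\rho)=\int\frac{d\nu_\rho'}{1+at}.$$
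The stated bounds follow from Jensen's inequality, since $\nu_\rho$ has mean one.

For general $p$, the limits in (15) are the moments of $\mathbb E\nu_{\rho p}$ and $\mathbb E[\tau^2\nu_{\rho p}+f^2\nu'_{\rho p}]$. These measures are also determined by their moments. Every subsequence has a further subsequence along which, almost surely, all moments converge locally uniformly in $\rho$. Along it, the integrals of $\log(1+a_Nt)$ and $(1+a_Nt)^{-1}$ converge whenever $(\rho_N,a_N)$ converges. This proves locally uniform convergence to (4).

For unbounded $y$, truncate. The map $y\mapsto(y^\top(I-S)y)^{1/2}$ is 1-Lipschitz for every $\theta$. The functions $f^2$ and $\tau^2$ of the truncated response converge in $L^1(p)$. Hence both sides converge uniformly as the truncation level grows. ∎

**Proof of Lemma 8.** Let $L=\log((1+a)\rho)$, so that $1\le L\le C\log N$. Fix a small $\eta>0$. We claim that $L^{D/2}\le\eta\rho$ if $\rho_1$ is large.

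Suppose not. Then $\rho<N$, so $\rho=N\ell^D$. Also $L>(\eta\rho)^{2/D}>\log(2\rho)$, so $a>1$ and $a\rho\ge e^L/2$. Apply Lemma 4(b) with $W^D=\eta N$, on a cube where $p$ is bounded below. Since $\ell^2W^2<L$, at least $c\eta N$ eigenvalues of $aG_\ell$ exceed $ce^{L/2}$. Thus $J\ge c\eta N(L/2-C)$. For large $\rho_1$, this contradicts $J\le C_0N$.

Next fix $\eta'>0$, and choose $R\geq1$ with $\mathbb P(|x|>R)\le\eta'$. By interlacing, deleting a covariate changes $d$ by at most one. Lemma 3 gives, w.h.p.,
$$d\le2\eta'N+C(R^D\eta N+L^D)+N/\rho_1.$$
Choosing $\eta'$, then $\eta$, then $\rho_1$ makes $d/N$ as small as we wish.

Write $\varepsilon=e+e'$, where $e_i$ is $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le h/2\}$ minus its conditional mean given $x_i$. For large $h$, $\|e'\|^2/N$ is as small as we wish w.h.p. Lemma 6 with $t_i=h$ gives
$$\varepsilon^\top S\varepsilon\le4h^2d+Ch^2\log N+2\|e'\|^2.$$
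So $\varepsilon^\top S\varepsilon/N$ can also be made arbitrarily small.

Finally,
$$y^\top(I-S)y=\|\varepsilon\|^2+B+2f^\top\varepsilon-\varepsilon^\top S\varepsilon-2f^\top S\varepsilon.$$
Here $\|\varepsilon\|^2/N\to\bar\tau^2$, $f^\top\varepsilon/N\to0$ and $|f^\top S\varepsilon|\le\|f\|(\varepsilon^\top S\varepsilon)^{1/2}$. Substituting in (2), with $J\ge0$ and $\sigma^2\ge\sigma_0^2$, proves (5). ∎

## Appendix C. Proofs for Gaussian Covariates

**Proof of Lemma 14.** (a) With probability at least $1-1/N$, all $|x_i|^2\le C\log N$. Apply Lemma 3 with $L=12\log N$.

(b) Take the centred cube of side $s=\lfloor\sqrt{L'}/D\rfloor$. The minimum $p_0$ of $p$ on this cube satisfies $p_0\ge ce^{-L'/(8D)}\ge cN^{-1/8}$. Only $O(\sqrt{\log N})$ such cubes occur, so Lemma 4(b) holds for all of them w.h.p.

If $W=\sqrt L/\ell$ is at most $c(Np_0)^{1/D}$, that lemma gives $cn$ eigenvalues of $aG_\ell$ above $cp_0e^{L/2}\ge e^{L/4}$.

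Otherwise, $L^{D/2}\ge c\rho p_0\ge c\rho^{7/8}$. For large $\kappa_0$ this gives $\rho\le L^D$, and hence $p_0\ge cL^{-1/8}$. Taking $W=c(Np_0)^{1/D}$ instead gives $cNp_0$ eigenvalues above $e^{L/4}$, so $J\ge cNL^{7/8}>C_0N$. Also $\rho\le L^D<(\log N)^{2D}$ for large $N$. The hypothesis excludes this case. So the eigenvalue count holds, and $J\ge cLn$.

To bound $d$, take $R=C\sqrt{L'}$ with $\mathbb P(|x|>R)\le e^{-L'}$. Apply Chernoff's bound at the integer values of $L'\le\log N$. W.h.p., for all $L'$, at most $C(Ne^{-L'}+\log N)$ covariates lie outside this radius. Each has $S_{ii}\le\min(a,1)$, and deleting them can only increase the other $S_{ii}$. Now
$$\min(a,1)Ne^{-L'}=aNe^{-L}=\ell^{-D}.$$
Lemma 3 therefore gives $d\le Cn+C(\log N)^D$. Finally, $Cn\le CJ/L\le J/2$ for large $\kappa_0$. ∎

**Proof of Lemma 15.** Replace $q$ in $T$ by $\min(q,h^2)$, where $h^2=C\log N$. W.h.p. this changes nothing. For any fixed $\ell_0>0$, Lemma 14(a) gives $T\le h^2d\le C(\log N)^{D+1}$ when $\ell\ge\ell_0$. So only small $\ell$ needs attention.

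*Fixed hyperparameters.* Since $S_{11}\le g_N$, Theorem 10 gives $\mathbb ET\le\bar q\,\mathbb EJ$.

Deleting $x_j$ increases each other $S_{ii}$ by $S_{ij}^2/(1-S_{jj})$. These increases sum to at most $S_{jj}$, because $S^2\preceq S$. So $T$ changes by at most $h^2S_{jj}$.

The Efron–Stein inequality states that $\operatorname{Var}X\le\sum_j\mathbb E(X-X_j)^2$ whenever $X_j$ does not depend on $x_j$ (Boucheron et al., 2013, Theorem 3.1). It gives
$$\operatorname{Var}T\le h^4\,\mathbb Ed,\qquad\operatorname{Var}J\le N\,\mathbb Eg_N^2\le\log(1+a)\,\mathbb EJ.$$
Fix a small $\zeta>0$ and let $E\ge0$. By Chebyshev's inequality, the bounds
$$T\le(\bar q+\zeta)\mathbb EJ+E,\qquad J\ge(1-\zeta)\mathbb EJ-E\tag{16}$$
fail with probability at most
$$C\,\frac{(\log N)^2\,\mathbb Ed+(\log N)\,\mathbb EJ}{(\zeta\,\mathbb EJ+E)^2}.\tag{17}$$

*From a grid to all hyperparameters.* Shrinking $\ell$ is equivalent to dilating the covariates. Differentiating their Gaussian density and using Theorem 10 gives
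$$-\frac{\partial\,\mathbb EJ}{\partial\log\ell}=N\,\mathbb E\big[(|x_1|^2-D)g_N\big]\le D\,\mathbb EJ.$$
So $\ell^D\,\mathbb EJ$ is non-decreasing in $\ell$. By concavity, $\mathbb EJ/a$ is non-increasing in $a$.

Take the grid on which $a$ and $\ell$ are integer powers of $1+\zeta$. The matrix $\ell^{-D}G_\ell$ decreases with $\ell$ in the Loewner order, because the corresponding spectral density does. So each $(a,\ell)$ has neighbouring grid points with
$$a_2G_{\ell_2}\preceq aG_\ell\preceq a_1G_{\ell_1},\qquad\ell_2=(1+\zeta)\ell_1,\qquad a_2\le a_1\le(1+\zeta)^{D+2}a_2.$$
Their values of $\mathbb EJ$ differ by a factor of at most $(1+\zeta)^{2D+2}$. Both $T$ and $J$ are monotone in the Loewner order. Hence, for small $\zeta$, the bounds (16) at these two grid points imply $T\le(\bar q+\delta_1)J+CE$ at $(a,\ell)$.

*(a)* Take $E=\sqrt N$. Since $d\le J$, the probability (17) is $O((\log N)^2/\sqrt N)$. Only $O((\log N)^2)$ grid points are needed to cover $N^{-1/D}\le\ell\le1$ and $1/N\le a\le N/\sigma_0^2$.

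*(b)* Take $E=0$, and consider $\ell\le\ell_0$. At the relevant grid points, Lemma 14 gives
$$\mathbb EJ\ge c(\log N)^{D+1}\ell^{-D},\qquad\mathbb Ed\le C(\log N)^D\ell^{-D}.$$
So (17) is at most $C\ell^D/\log N$, with $C$ independent of $\ell_0$. There are $O(\log N)$ values of $a$, and the sum over $\ell$ is geometric. The total failure probability is at most $C\ell_0^D$, which is below $\delta$ for small $\ell_0$. ∎
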